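# Square-root run times for parallel local approximation MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains that replace an expensive model by local approximations can pool their model evaluations. Conrad, Davis, Marzouk, Pillai, and Smith proved that pooling preserves convergence and observed that it shortens the run time of each chain. We ask how far this effect can go, since chains exploring the same region may need the same evaluation at the same moment. We show that reversibility limits such duplication. Suppose that approximations are built on a fixed design, and that $k$ chains of length $T$ need $V$ distinct evaluations in total. Then a chain finishes, on average, within the time of $V/k+\sqrt{\min(T,t_{\rm rel})}$ evaluations, up to logarithms and the size of a local stencil. Here $t_{\rm rel}$ is the relaxation time. The bound holds for every Metropolis–Hastings kernel, without smoothness or convexity. In the worst case, no parallel algorithm can improve the square-root term beyond logarithms. The proof uses a new inequality: an increasing subsequence selected online from any function of a stationary reversible chain has length $O(\sqrt T)$, with Gaussian tails.

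## 1. Introduction

In many Bayesian inverse problems, almost all of the time spent on Markov chain Monte Carlo (MCMC) goes into running a forward model. Local approximation MCMC [7] reduces this cost by storing model runs and fitting a low-degree polynomial to the stored runs near each proposal. Its error as a function of the number of steps is analyzed in [9].

Conrad et al. [6] let several chains contribute to one store. They proved that each chain remains ergodic, and in experiments with up to 30 chains they found that the run time fell as chains were added. Ordinary independent chains do not behave this way, because each must pay for its own burn-in [16]. Shared surrogates continue to be used [2], but we know of no theorem on the time that sharing saves.

If $k$ chains need $V$ distinct model runs in total, the best possible outcome is $V/k$ runs per chain. The obstacle is that a chain cannot identify its next model run until its present one has returned. Chains cross the evaluated region quickly and collect at its boundary, where many may wait for the same point. If the chains move in lockstep, sharing saves nothing. *How much time is lost because chains need the same evaluation at the same time?*

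For reversible chains, the loss is governed by a square root. Up to logarithmic factors and the stencil size, we prove that the mean run time is at most

$$
\frac{V}{k}+\sqrt{\min(T,t_{\rm rel})}.
$$

This resembles Brent's work–depth bound [3], although each chain is sequential, of length $T$, and no scheduler divides the work. Given enough chains, sharing alone therefore accelerates burn-in quadratically. When the evaluated points are the states of a discrete chain, we obtain the exact leading constant and an additive term of optimal order.

Other approaches to parallel sampling change the algorithm. Prefetching [4] evaluates possible future states. Multiproposal random walk schemes gain at most logarithmic factors on well-conditioned log-concave targets [15]. Picard iteration accelerates random walk Metropolis on smooth targets in $\mathbb R^d$ by a factor of about $\sqrt d$ [12]. Autospeculation [1] achieves a square-root speedup for general targets, but needs oracles for conditional marginals or means. Our bound uses only pointwise model runs and reversibility. It is useful when chains reuse evaluations, which typically requires the explored region to have moderate dimension.

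Section 2 reviews local approximations, and Section 3 states the run time bounds. Section 4 reduces the main bound to an inequality for increasing subsequences. Section 5 gives examples and lower bounds. Algorithmic details and proofs are in the appendices.

## 2. Review of local approximation MCMC

Let $\mathbf f$ be a forward model on a parameter space $\Theta$, and let $p(\theta\mid\mathbf f)$ be the unnormalized posterior density. Fix a countable *design* $\mathcal D\subset\Theta$, such as a fine grid. Each $\theta$ has a *stencil*

$$
D(\theta)=(D_1(\theta),\dots,D_N(\theta))\in\mathcal D^N,
$$

for example its $N$ nearest design points. The local approximation $\tilde{\mathbf f}_\theta$ is fitted to the values of $\mathbf f$ on this stencil. The design may be infinite, and the model is run at a design point only when a chain needs it.

The sampler targets $\pi(\theta)\propto p(\theta\mid\tilde{\mathbf f}_\theta)$. It starts at $X_0=Y_0\sim\mu$. At step $n\ge1$ it proposes $Y_n\sim q(X_{n-1},\cdot)$. It sets $X_n=Y_n$ with probability $\alpha(X_{n-1},Y_n)$, and $X_n=X_{n-1}$ otherwise. The proposal from $\theta$ may use derivatives of $\tilde{\mathbf f}_\theta$, as in the manifold Langevin sampler of [6].

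A run of length $T\ge2$ thus needs the model values along its *request sequence*

$$
\xi=\big(D(Y_0),\dots,D(Y_{T-1})\big)\in\mathcal D^L,\qquad L=NT.
$$

Rejected proposals contribute to this sequence.

Our setting differs from [6], where design points are chosen adaptively from the history of the chains. With a fixed design, the paths are independent and sharing affects only the time needed to compute them. Appendix A allows the design to be refined on a deterministic schedule. We do not treat refinement by cross validation or adaptation of the proposal.

## 3. Sharing evaluations among parallel chains

Each of $k$ chains has its own processor. A model run takes one unit of time, called a *round*, and all other computation is free.

Let $\mathcal S_t$ be the set of points evaluated by the end of round $t$, with $\mathcal S_0=\emptyset$. In round $t$, each chain advances to its first request outside $\mathcal S_{t-1}$ and runs the model there:

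$$
a_t^i=\min\{a:\xi^i_a\notin\mathcal S_{t-1}\},\qquad
\mathcal S_t=\mathcal S_{t-1}\cup\{\xi^i_{a_t^i}:a_t^i<\infty\}.
\tag{3.1}
$$

We use the convention $\min\emptyset=\infty$. Several chains may evaluate the same point in one round, and each is charged for it. The run time of chain $i$ and the number of distinct evaluations are

$$
W_i=\#\{t:a^i_t<\infty\}\le L,\qquad V=|\mathcal S_L|.
$$

The $W_i$ have a common mean, denoted $\mathbb EW$. Since $\sum_iW_i\ge V$, we always have $\mathbb EW\ge\mathbb EV/k$.

### 3.1. Run time of the parallel algorithm

**Definition 3.1 (Standing assumptions).**

1. The space $\Theta$ is standard Borel, and the stencil map is measurable.
2. The target $\pi$ is a probability measure, and $\pi(dx)q(x,dy)\alpha(x,y)$ is symmetric in $(x,y)$.
3. The chains use independent randomness, and their common initial law satisfies $M:=\|d\mu/d\pi\|_{L^2(\pi)}<\infty$.

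Write $P$ for the transition kernel of $X$. Let $\gamma\in[0,1]$ be its absolute spectral gap, so that $P$ has norm $1-\gamma$ on mean-zero functions in $L^2(\pi)$. The relaxation time $1/\gamma$ may be infinite.

**Theorem 1 (Run time with shared evaluations).** *There is a universal constant $C$ such that, under Definition 3.1 and for every $k\ge1$,*

$$
\frac{\mathbb EV}{k}\ \le\ \mathbb EW\ \le\ C(\log L)^3\,\frac{\mathbb EV}{k}+C\mathcal R,
$$

*where*

$$
\mathcal R=N\min\Big\{\sqrt{T\log(2M)},\ \ \gamma^{-1/2}(\log L)^2\log(ML)\Big\}.
$$

The term $\mathcal R$ does not depend on the number of chains or on the size of the design. Adding chains therefore distributes the work almost perfectly, up to logarithms, until the run time reaches $\mathcal R$.

The initial law enters only through $\log M$, so the theorem covers the transient phase. For example, if $\mu$ is the prior, then $\log M$ is at most the oscillation of the approximate log-likelihood. The usual spectral bound on burn-in is of order $\gamma^{-1}\log(2M)$ steps. Once $\mathbb EV/k\le\gamma^{-1/2}$, those steps take at most $N\gamma^{-1/2}$ rounds on average, up to logarithms.

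A sharper result holds when the model is evaluated at the states themselves.

**Theorem 2 (Exact leading constant).** *Suppose in addition that $\Theta=\mathcal D$, $N=1$, $D(\theta)=\theta$, and $\alpha\equiv1$, so that $P=q$ is an arbitrary reversible kernel on a countable set. With $M_\infty=\|d\mu/d\pi\|_\infty$,*

$$
\frac{\mathbb EV}{k}\ \le\ \mathbb EW\ \le\ \frac{\mathbb EV}{k}+4\sqrt{T\log(eM_\infty)}.
$$

Section 5 shows that the last term has the right order. We do not know whether the factor $(\log L)^3$ in Theorem 1 can be removed in general.

**Remark 3.2 (Does every chain finish quickly?).** The theorems control the mean run time, and hence the total processor time. The same bounds cannot hold for the slowest chain. Let $\mu=\pi$ put mass $1-1/k$ on an absorbing state and mass $1/k$ on a very large closed class, within which states are drawn independently and uniformly. Then $\mathbb EV\le T+1$. Yet with probability bounded away from zero, some chain needs $T$ rounds.

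## 4. Shared evaluations and increasing subsequences

Label each design point by the round in which it is evaluated. A chain then waits at points with increasing labels. We would like to conclude that it cannot wait often, since a reversible chain has no preferred direction. The difficulty is that the chain helps to determine the labels. When $k=1$ it determines them entirely.

### 4.1. Decoupling a chain from the order of evaluation

Let $B_1,\dots,B_L$ be random disjoint subsets of $\mathcal D$, and let $\xi$ be an independent request sequence. Put $\sigma_t=\min\{a:\xi_a\in B_t\}$, and call $t$ *hit* if $\sigma_t<\infty$. Define

$$
H=\mathbb E\,\#\{t:\sigma_t<\infty\},\qquad
Q=\max_{1\le\ell<L}\mathbb E\,\#\{t\le L-\ell:\sigma_{t+\ell}<\sigma_t\}.
\tag{4.1}
$$

Thus $H$ counts the sets that are hit, and $Q$ measures how far they are from being hit in order.

**Lemma 4.1 (Decoupling).** *Let $\xi,\xi^1,\dots,\xi^k$ be i.i.d., with any law on $\mathcal D^L$. For each integer $0\le h<k$ there are random disjoint sets $B_1,\dots,B_L$, independent of $\xi$, such that*

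$$
\mathbb EW\le2H+\Delta,\qquad Q\le4\Delta,\qquad
\Delta:=\frac{\mathbb EV}{h+1}+\frac{4h\log L}{k-h}\,\mathbb EW.
$$

We take $B_t$ to be the points evaluated in round $t$ by the first $h$ chains. Given their paths, any two of these sets have a short description, even though the full sequence of sets may not. A sample compression argument in the style of Littlestone and Warmuth [13] then transfers pairwise comparisons from the other chains to a fresh one.

### 4.2. Online increasing subsequences

**Theorem 3 (Online selection from a reversible chain).** *Let $(Z_n)_{n\ge0}$ be a Markov chain with respect to a filtration $(\mathcal F_n)$. Suppose that its kernel is reversible for a probability measure $\rho$, and that $Z_0$ has density $g\in L^2(\rho)$. Let $\phi$ be a real measurable function. Let $I$ be a random set of times such that $\{n\in I\}\in\mathcal F_n$ and $\phi(Z_n)$ is strictly increasing along $I$. Then, for $0<z<1$, $T\ge1$, and $r>0$,*

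$$
\mathbb E\sum_{n\in I}z^n\le\frac{\|g\|_2}{\sqrt{1-z}},\qquad
\mathbb P\big(|I\cap[0,T)|\ge r\big)\le2\|g\|_2\,e^{-r^2/(20T)}.
\tag{4.2}
$$

For independent observations, the square-root order is due to Samuels and Steele [17]; Gnedin [11] treats geometric horizons. Selecting the records of the distance from a fixed vertex gives an estimate of Carne–Varopoulos type [5, 19]. Theorem 3, however, places no restriction on the increments of $\phi(Z_n)$.

The constant in the first inequality is optimal. By Sparre Andersen's theorem [18], the record times of a random walk with symmetric continuous steps satisfy $\mathbb E\sum_{n\in I}z^n=(1-z)^{-1/2}$. Stationary walks on long circles approach this value. The online restriction is also necessary, since heavy-tailed symmetric walks can contain much longer increasing subsequences [14].

### 4.3. Run time analysis

When $Q$ is small, most hit indices can be selected online in increasing order. We do this with a randomly shifted version of the binary search test of Ergün et al. [10]. Theorem 3 then gives the following bound.

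**Lemma 4.2 (Nearly ordered hitting times).** *Under Definition 3.1, any random disjoint sets $B_1,\dots,B_L$ independent of $\xi$ satisfy*

$$
H\le C_1(\mathcal R+Q\log L),
$$

*where $C_1$ is universal.*

*Proof of Theorem 1.* The two lemmas give $\mathbb EW\le C_2(\mathcal R+\Delta\log L)$ for a universal $C_2\ge1$. Choose $h=\lfloor k/(16C_2\log^2L)\rfloor$. Then $h\le k/2$ and

$$
C_2\Delta\log L\le16C_2^2(\log L)^3\,\frac{\mathbb EV}{k}+\frac12\mathbb EW.
$$

Since $\mathbb EW\le L$ is finite, the last term can be absorbed on the left. ∎

## 5. Examples

In the setting of Theorem 2, suppose that all chains start at $o$. Then $\mathcal S_t$ lies within graph distance $t-1$ of $o$, so for every $k$,

$$
W_i\ge1+\max_{n<T}\operatorname{dist}(o,X^i_n).
\tag{5.1}
$$

### 5.1. Lattice example

Consider simple random walk on the torus $\mathbb Z_n^d$, with fixed $d\ge3$, $T=n^2$, and a common starting point. The expected number of returns to a site by time $T$ is bounded. A single chain therefore visits order $n^2$ distinct sites, and its run time has that order.

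With $k=n^{d-1}$, Theorem 2 gives $\mathbb EW=O(n\sqrt{\log n})$. By (5.1), no number of chains can reduce the run time below order $n$.

### 5.2. A long transient

Let $\pi(x)\propto e^{ax}$ on $\{0,\dots,n\}$, where $n^{-1}\log(n+1)\le a\le1$. Let $P$ be the nearest-neighbor Metropolis walk, started at $0$.

Below $n$, the mean increment is at least $(1-e^{-a})/2\ge a/4$. The expected hitting time of $n$ is thus at most $4n/a$. For $T=\lceil8n/a\rceil+1$, Markov's inequality and (5.1) give $\mathbb EW\ge n/2$. Also $V\le n+1$ and $\log M_\infty\le2an$. Hence, for all $k\ge8$,

$$
\mathbb EW-\frac{\mathbb EV}{k}\ge\frac n4\ge c\sqrt{T\log(eM_\infty)}
$$

with a universal $c>0$. The additive term in Theorem 2 is therefore sharp in both $T$ and $M_\infty$.

Reversibility cannot be dropped. The rotation $x\mapsto x+1$ on $\mathbb Z_T$, started at $0$, has $M_\infty=T$ and $W_i=V=T$ for every $k$.

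### 5.3. A hidden ridge

The square root of the relaxation time is also a barrier for algorithms that coordinate their processors. Let $\Theta$ be the binary tree of depth $n$. The model reports whether a vertex lies on an unknown path from the root to a leaf, and $\pi$ is uniform on that path.

Start at the root and propose the parent or either child with probability $1/3$ each, staying put if that neighbor does not exist. The Metropolis chain is a walk on a path with holding. It has $\gamma\asymp n^{-2}$, $M=\sqrt{n+1}$, and $V\le2n+1$.

**Proposition 5.1 (A lower bound for all parallel algorithms).** *Suppose that a randomized algorithm uses $r$ rounds of at most $k$ model runs each. If, for every hidden path, its output is within total variation distance $1/4$ of $\pi$, then*

$$
r\ge\frac{n/2-2}{\log_2(k+1)}.
$$

*Proof.* With probability at least $1/4$, the output must lie on the path at depth at least $n/2$. Choose the path uniformly and fix the algorithm's randomness. The answers in a round are determined by the deepest queried vertex on the path, if there is one. There are therefore at most $(k+1)^r$ possible outputs. A given vertex at depth at least $n/2$ lies on the path with probability at most $2^{-n/2}$. Thus $(k+1)^r2^{-n/2}\ge1/4$. ∎

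For $k\ge n$, the load $V/k$ is bounded, while every algorithm needs order $\gamma^{-1/2}/\log(k+1)$ rounds.

## 6. Conclusions

Reversible chains that share a store of model runs divide the work among themselves almost optimally, until their run time reaches the square root of the relaxation time. This gives a quantitative explanation, for fixed designs, of the behavior observed in [6]. In the worst case the square root cannot be improved, even with coordination.

Two questions remain open. One is whether the leading constant of Theorem 2 holds for general stencils. The other is whether a similar bound holds for adaptively chosen designs, where the request sequences are no longer independent.

## Appendix A. Complete algorithm description

Each processor runs the following procedure, using a common store.

> **Algorithm 1.** For $n=0,\dots,T-1$:
>
> 1. Draw $Y_0\sim\mu$ if $n=0$, and $Y_n\sim q(X_{n-1},\cdot)$ otherwise.
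> 2. For $j=1,\dots,N$: if $D_j(Y_n)$ is absent from the store, spend one round evaluating $\mathbf f$ there. Publish the value at the end of the round.
> 3. Fit $\tilde{\mathbf f}_{Y_n}$. Set $X_0=Y_0$ if $n=0$. Otherwise accept or reject $Y_n$ to obtain $X_n$.

**Asynchronous execution.** Suppose that model runs take variable times of at most one unit, and that a chain waits for a run already in progress instead of repeating it. Then all of $\mathcal S_t$ is available by time $t$. Indeed, if $\mathcal S_{t-1}$ is available at time $t-1$, every point of $\mathcal S_t$ has been requested by then. Chain $i$ therefore finishes by time $W_i$, and our upper bounds apply.

**Scheduled refinement.** Divide the run into deterministic epochs of lengths $T_j$, each with its own stencil map, proposal, and target $\pi_j$. Each epoch opens by requesting the new stencil of the current state. Let $M_j$ be the $L^2(\pi_j)$ norm of the density of that state.

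Lemma 4.1 is unchanged, and Step 2 in the proof of Lemma 4.2 applies to each epoch separately. Theorem 1 therefore holds with $\mathcal R=N\sum_j\sqrt{T_j\log(2M_j)}$. If $T_j=2^j$ and $\sum_j\|\log(d\pi_{j+1}/d\pi_j)\|_\infty<\infty$, then $M_j=O(M)$ and this sum is again $O(N\sqrt{T\log(2M)})$.

## Appendix B. Proofs of the main results

### Proof of Theorem 3

We may assume that $\phi$ takes finitely many values. To see this, replace $\phi$ by $\lfloor m\arctan\phi\rfloor$, and keep an element of $I$ only if its new label exceeds those of all earlier elements. This selection is online, and each element of $I$ is kept for all large $m$. Fatou's lemma then gives the general case. Relabel the values as $1,\dots,b$.

Let $K$ be the transition kernel and $G=\sum_{n\ge0}z^nK^n$. By reversibility, $G$ is self-adjoint on $L^2(\rho)$, with norm at most $(1-z)^{-1}$, and it also describes the evolution of densities. We identify measures with their densities relative to $\rho$.

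Let $c=(c_m)$ be nonnegative adapted weights, and set

$$
g_c=\mathbb E\sum_mc_mz^m\delta_{Z_m},\qquad c'_n=\mathbf 1_{\{n\in I\}}\sum_{m\le n}c_m.
$$

We claim that, whenever $g_c\in L^2(\rho)$,

$$
\|g_{c'}\|_2\le(1-z)^{-1/2}\|g_c\|_2.
\tag{B.1}
$$

The argument quantifies the classical fact that balayage decreases energy.

Put $\tau_0^m=m$. For $1\le t\le b+1$, let $\tau_t^m$ be the first $n\ge m$ in $I$ with $\phi(Z_n)\ge t$. These are stopping times, nondecreasing in $t$, and $\tau^m_{b+1}=\infty$. With infinite times contributing zero, define

$$
\nu_t=\mathbb E\sum_mc_mz^{\tau^m_t}\delta_{Z_{\tau_t^m}},\qquad
w_t=\mathbb E\sum_mc_m\sum_{\tau^m_t\le n<\tau^m_{t+1}}z^n\delta_{Z_n}.
$$

These measures, and also $g_{c'}$, are dominated by $Gg_c$. They therefore have nonnegative $L^2$ densities. The strong Markov property gives $w_t=G(\nu_t-\nu_{t+1})$, so

$$
\langle\nu_t,G\nu_t\rangle-\langle\nu_{t+1},G\nu_{t+1}\rangle
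=\langle\nu_t+\nu_{t+1},w_t\rangle\ge\langle\nu_t,w_t\rangle.
\tag{B.2}
$$

If $n\ge m$ belongs to $I$ and $\phi(Z_n)=t$, strict monotonicity gives $n=\tau_t^m<\tau^m_{t+1}$. Hence both $\nu_t$ and $w_t$ dominate $g_{c'}\mathbf 1_{\{\phi=t\}}$. Sum (B.2) over $0\le t\le b$, using $\nu_0=g_c$ and $\nu_{b+1}=0$. This gives $\|g_{c'}\|_2^2\le\langle g_c,Gg_c\rangle$, which proves (B.1).

Start with $c_m=\mathbf 1_{\{m=0\}}$, so that $g_c=g$. One application of (B.1), together with $\|\cdot\|_1\le\|\cdot\|_2$, proves the first inequality in (4.2).

After $j$ applications, the weight at $n$ counts tuples $n_1\le\dots\le n_j=n$ in $I$. Writing $R=|I\cap[0,T)|$, we obtain

$$
\frac{\mathbb ER^j}{j!}\le\mathbb E\binom{R+j-1}{j}\le z^{-T}\|g\|_2(1-z)^{-j/2}.
$$

We may assume $r\le T$. Set $a=r/(10T)$ and $z=1-4a^2$, so that $-\log z\le5a^2$. Multiplying by $a^j$ and summing gives $\mathbb Ee^{aR}\le2\|g\|_2e^{5a^2T}$. Markov's inequality gives the second inequality in (4.2). ∎

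Proposals do not themselves form a reversible chain, so we need the following consequence.

**Lemma B.1 (Selection from proposals).** *Assume Definition 3.1. Let $I$ be a random set of steps such that $\{n\in I\}$ is determined by the history up to $Y_n$, and $\phi(Y_n)$ is strictly increasing along $I$. The number $R$ of elements of $I$ in a fixed window of $s$ consecutive steps satisfies*

$$
\mathbb P(R\ge r)\le3Me^{-r^2/(40s)},\qquad \mathbb ER\le\sqrt{40s\log(9M)}.
$$

*Proof.* Define a chain on the disjoint union $\Theta\sqcup\Theta^2$. From $x$, draw $y\sim q(x,\cdot)$. Move to $y$ with probability $\alpha(x,y)$, and to the pair $(x,y)$ otherwise. From $(x,y)$, return to $x$.

This chain is reversible for the measure that equals $\pi$ on $\Theta$ and $\pi(dx)q(x,dy)(1-\alpha(x,y))$ on $\Theta^2$. The total mass of that measure is at most $2$. Give the pair $(x,y)$ the label $\phi(y)$.

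Start the new chain at the state just before the window, or at $X_0$ if the window begins at step $0$. Include the earlier history in $\mathcal F_0$. Since $P$ contracts $L^2(\pi)$, the initial density relative to the normalized reversible measure has norm at most $\sqrt2M$. The proposals in the window appear among the first $2s$ states, and the selection remains online.

Theorem 3 now gives the tail bound. Integrating it gives $\mathbb ER^2\le40s(1+\log3M)\le40s\log(9M)$. ∎

### Proof of Lemma 4.1

Let $B_t$ be the set of points evaluated in round $t$ by chains $1,\dots,h$. Since $B_t\subset\mathcal S_t\setminus\mathcal S_{t-1}$, these sets are disjoint.

*Step 1: the other chains.* Fix $i>h$ and put $\sigma^i_t=\min\{a:\xi^i_a\in B_t\}$. All requests before $a^i_t$ lie in $\mathcal S_{t-1}$, so $\sigma^i_t\ge a^i_t$. The inequality is strict exactly when chain $i$ evaluates a point outside $B_t$ in round $t$. Let $U_i$ count these rounds.

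For each chain in $\{1,\dots,h,i\}$, count the points that it evaluates and that no other member of this group evaluates. These $h+1$ counts are exchangeable and sum to at most $V$. A point is evaluated in only one round, so the count for chain $i$ is $U_i$. Thus $\mathbb EU_i\le\mathbb EV/(h+1)$.

If $\sigma^i_{t+\ell}<\sigma^i_t$, then $\sigma^i_t>a^i_{t+\ell}\ge a^i_t$. Consequently,

$$
\#\{t:\sigma^i_t<\infty\}\ge W_i-U_i,\qquad
\#\{t:\sigma^i_{t+\ell}<\sigma^i_t\}\le U_i.
\tag{B.3}
$$

*Step 2: description lengths.* Given $\xi^1,\dots,\xi^h$, the set $B_t$ is determined by $\mathbf a_t=(a^1_t,\dots,a^h_t)$. Define a probability distribution $\omega$ on $\{1,\dots,L,\infty\}$ by $\omega(a)=L^{-2}$ for finite $a$ and $\omega(\infty)=1-1/L$. Put

$$
\lambda_t=-\sum_{j\le h}\log\omega(a^j_t).
$$

For $L\ge2$ we have $-L\log(1-1/L)\le2\log L$. Since also $W_j\ge1$,

$$
\mathbb E\sum_{t\le L}\lambda_t\le4h\log L\;\mathbb EW.
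\tag{B.4}
$$

*Step 3: transfer to a fresh chain.* Condition on $\xi^1,\dots,\xi^h$. Consider a finite family of sets $E_v\subset\mathcal D^L$, with positive weights $\omega_v$ summing to one. Let $F_v=\#\{i>h:\xi^i\in E_v\}$ and $p_v=\mathbb P(\xi\in E_v)$.

The variable $F_v$ is binomial, so for $\eta=\pm1$,

$$
\mathbb E\sum_v\omega_v\exp\{\eta F_v-(e^\eta-1)(k-h)p_v\}\le1.
$$

Keep one term and apply Jensen's inequality. Any index $\hat v$ depending on all $k$ chains then satisfies

$$
\eta\,\mathbb EF_{\hat v}-(e^\eta-1)(k-h)\,\mathbb Ep_{\hat v}\le\mathbb E\log(1/\omega_{\hat v}).
\tag{B.5}
$$

This remains true after averaging over $\xi^1,\dots,\xi^h$.

Apply (B.5) with $\eta=1$, index $\mathbf a_t$, product weights, and the event that $B_t$ is hit. Summing over $t$ and using (B.3)–(B.4) gives

$$
\mathbb EW\le(e-1)H+\Delta.
$$

Next take $\eta=-1$, index $(\mathbf a_t,\mathbf a_{t+\ell})$, and the event $\{\sigma_{t+\ell}<\sigma_t\}$. The description length is $\lambda_t+\lambda_{t+\ell}$. Summing over $t$ and maximizing over $\ell$ gives $(1-e^{-1})Q\le2\Delta$. Both assertions follow. ∎

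### Proof of Lemma 4.2

*Step 1: an online increasing selection.* Let $J=\lceil\log_2L\rceil$, and draw an independent uniform $u\in\{0,\dots,2^J-1\}$. For $1\le j\le J$, let $t_j^-\le t\le t_j^+$ be the nearest integers on either side of $t$ that are congruent to $u$ modulo $2^j$. Call $t$ *good* if it is hit and

$$
\sigma_{t_j^-}\le\sigma_t\le\sigma_{t_j^+}\qquad(1\le j\le J),
$$

ignoring comparisons with indices outside $[1,L]$.

The offsets $t-t_j^-$ and $t_j^+-t$ are each uniform on $\{0,\dots,2^j-1\}$ and independent of the hitting times. Each of the $2J$ comparisons therefore fails for at most $Q$ indices in expectation. Hence

$$
\mathbb E\,\#\{t:t\text{ is hit but not good}\}\le2JQ.
\tag{B.6}
$$

Suppose that $t<t'$ are good. Take the largest $j\le J$ for which $[t,t']$ contains an integer $v\equiv u\pmod{2^j}$. Then $j\ge1$. The integer $v$ is unique, by maximality if $j<J$ and because $t'-t<2^J$ if $j=J$. Thus $v=t_j^+=(t')_j^-$, and $\sigma_t\le\sigma_v\le\sigma_{t'}$. The sets are disjoint, so $\sigma_t<\sigma_{t'}$.

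Good indices are therefore hit in increasing order. Moreover, given the sets and $u$, whether $t$ is good is known at request $\sigma_t$. It depends only on which sets have been hit by then.

*Step 2: the bound in terms of $T$.* Condition on the sets and on $u$. For $1\le j\le N$, let $I_j$ consist of the steps whose $j$th request is request number $\sigma_t$ for some good $t$. Put $\phi_j(y)=t$ if $D_j(y)\in B_t$, and $\phi_j(y)=0$ if there is no such $t$.

By Step 1, Lemma B.1 applies to each pair $(I_j,\phi_j)$. The number of good indices is $\sum_j|I_j|$. With (B.6), this gives

$$
H\le N\sqrt{40T\log(9M)}+2JQ.
\tag{B.7}
$$

*Step 3: separation in time.* Assume now that $\gamma>0$, and set

$$
s=\lceil\gamma^{-1}\log(ML^2)\rceil,\quad
r=\big\lceil\sqrt{80s\log(3ML^2)}\,\big\rceil,\quad
\ell=2Nr,\quad \kappa=\lceil4\log L\rceil.
$$

Let $n_t$ be the step containing request $\sigma_t$, with $n_t=\infty$ if $t$ is not hit. Let $\mathcal E$ be the event that every window of $2s$ steps contains $n_t$ for fewer than $Nr$ good indices $t$. Lemma B.1 and a union bound over the $N$ selections and $T$ windows give $\mathbb P(\mathcal E^c)\le1/L$. Thus $\mathcal E^c$ contributes at most $1$ to $H$.

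Call $t>\ell$ *regular* if $t$ and $t-\ell$ are good and at least half of $t-\ell,\dots,t-1$ are good. If $t$ is hit and $t-j\ge1$ is not good, then either $t-j$ is counted in (B.6) or $\sigma_t<\sigma_{t-j}=\infty$. For each fixed $j\ge0$, the expected number of such $t$ is at most $(2J+1)Q$. Apply this with $j=0$ and $j=\ell$, and use Markov's inequality for the average over $1\le j\le\ell$. We get

$$
\mathbb E\,\#\{t:t\text{ is hit but not regular}\}\le\ell+4(2J+1)Q.
\tag{B.8}
$$

On $\mathcal E$, every regular $t$ satisfies $n_t>n_{t-\ell}+s$, because at least $Nr$ good indices are hit in the steps from $n_{t-\ell}$ to $n_t$.

*Step 4: the bound in terms of $\gamma$.* Condition again on the sets and on $u$; we average at the end. For measurable $\psi:\Theta\to[0,1]$ and every $n$, the Cauchy–Schwarz inequality gives

$$
\mathbb E|P^s\psi(X_n)-\pi(\psi)|\le Me^{-\gamma s}\le L^{-2}.
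\tag{B.9}
$$

Let $\psi_{t,b}(x)$ be the probability that a chain at $x$, run indefinitely, requests a point of $B_t$ during its next $b$ steps. Let $b_t$ be the largest $b\in\{0,\dots,T\}$ with $\pi(\psi_{t,b})\le1/4$. On $\mathcal E$, we count the regular indices in three cases.

(a) Suppose that $n_t\le n_{t-\ell}+s+b_t$. Then $B_t$ is requested in the $b_t$ steps following step $n_{t-\ell}+s$. By the Markov property and (B.9), this has probability at most

$$
\sum_{n<T}\mathbb E\big[\mathbf 1_{\{n_{t-\ell}=n\}}P^s\psi_{t,b_t}(X_n)\big]
\le\tfrac14\mathbb P(n_{t-\ell}<\infty)+TL^{-2}.
$$

These indices contribute at most $H/4+1$.

(b) Suppose that $n_t>\kappa(s+b_t+1)$. Since $n_t<T$, we have $b_t<T$, and so $\pi(\psi_{t,b_t+1})>1/4$. Let $\beta_j$ be the probability that $B_t$ is not requested in steps $1,\dots,j(s+b_t+1)$. By (B.9), $\beta_{j+1}\le\frac34\beta_j+L^{-2}$. Hence $\beta_\kappa\le(3/4)^\kappa+4L^{-2}\le3/L$. These indices contribute at most $3$.

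(c) In the remaining case, $n_t-n_{t-\ell}\ge s+b_t+1\ge n_t/\kappa$. If $t<t'$ are two such indices in the same residue class modulo $\ell$, the ordering of good indices gives

$$
1\le n_t\le n_{t'-\ell}\le(1-1/\kappa)\,n_{t'}.
$$

Each residue class therefore contains at most $1+\kappa\log T$ of them.

Adding these contributions to (B.8) and to that of $\mathcal E^c$, we find

$$
\tfrac34H\le\ell(2+\kappa\log T)+4(2J+1)Q+5.
$$

Since $\ell=O(N\gamma^{-1/2}\log(ML))$, this inequality and (B.7) prove the lemma. ∎

### Proof of Theorem 2

We use a symmetric potential for two walks that move in an adaptively chosen order. This device goes back to Coppersmith, Tetali, and Winkler [8].

Restrict to the support of $\pi$. Let $m(x)$ be the number of chains that evaluate $x$, and let $c(x)$ be the probability that chains 1 and 2 both do. Then $\sum_iW_i-V=\sum_x(m(x)-1)_+$. Since $(m-1)_+^2\le m(m-1)$, exchangeability and Jensen's inequality give

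$$
\mathbb EW-\frac{\mathbb EV}{k}\le\sum_x\sqrt{c(x)}.
\tag{B.10}
$$

Put $z=1-1/(2T)$, so that $z^{2T-2}\ge1/e$, and define

$$
G(x,y)=\sum_{n\ge0}z^n\frac{P^n(x,y)}{\pi(y)},\qquad u(y)=\sum_x\mu(x)G(x,y).
$$

Then $G$ is symmetric, $\sum_y\pi(y)u(y)=2T$, and $u\le2TM_\infty$. We claim that, for all $\lambda>0$,

$$
\sum_{x:\,u(x)\le\lambda}\frac{c(x)}{\pi(x)}\le e\lambda.
\tag{B.11}
$$

Let $A=\{u\le\lambda\}$, and let $\tau_1,\tau_2$ be the entrance times of chains 1 and 2 into $A$. Only the event $\{\tau_1,\tau_2<T\}$ contributes to (B.11). Condition on these two paths up to their entrance times, and on the entire paths of all other chains.

Run (3.1), revealing a further step of chain 1 or 2 only when it is needed, with chain 1 going first within each round. Let $(x_j,y_j)$ be the last revealed states of the two chains after $j$ further steps have been revealed. The information already revealed determines which chain moves next. We have

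$$
G(x,y)=\frac{\mathbf 1_{\{x=y\}}}{\pi(x)}+z\sum_{x'}P(x,x')G(x',y),
$$

and by symmetry the same identity holds in the second variable. Thus

$$
z^jG(x_j,y_j)+\sum_{i<j}z^i\,\frac{\mathbf 1_{\{x_i=y_i\}}}{\pi(x_i)}
$$

is a martingale for $0\le j\le2T-2-\tau_1-\tau_2$. Since $G(x,y)\ge\mathbf 1_{\{x=y\}}/\pi(x)$, the conditional expectation of $\sum_jz^j\mathbf 1_{\{x_j=y_j\}}/\pi(x_j)$ is at most $G(x_0,y_0)$.

If both chains evaluate $x\in A$, they do so in the same round, and then $x_j=y_j=x$ for some $j$. Let $\nu(x)=\mathbb E[z^{\tau_1};\,\tau_1<T,\ X^1_{\tau_1}=x]$. Using $z^{\tau_1+\tau_2+j}\ge1/e$ and the independence of the two paths, we obtain

$$
\sum_{x\in A}\frac{c(x)}{\pi(x)}\le e\sum_{x,y}\nu(x)\nu(y)G(x,y).
$$

The strong Markov property gives $\sum_x\nu(x)G(x,y)\le u(y)$. The measure $\nu$ is supported on $A$ and has mass at most one, so (B.11) follows.

Finally, put $\bar u=\max(u,2T)$, so that $\sum_x\pi(x)\bar u(x)\le4T$. Write $1/\bar u=\int_{\bar u}^\infty\lambda^{-2}\,d\lambda$ and apply (B.11):

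$$
\sum_x\frac{c(x)}{\pi(x)\bar u(x)}
\le e\int_{2T}^\infty\frac{\min(\lambda,2TM_\infty)}{\lambda^2}\,d\lambda=e\log(eM_\infty).
$$

By the Cauchy–Schwarz inequality, the right side of (B.10) is at most $\sqrt{4eT\log(eM_\infty)}$. Since $\sqrt{4e}<4$, the theorem follows. ∎

## References

[1] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong, *Parallel sampling via autospeculation*, arXiv:2511.07869.

[2] S. Bérešová, M. Béreš, T. Luber, and S. Sysala, *Delayed acceptance sampling with Hamiltonian proposal subchains for random field materials inference*, arXiv:2606.14743.

[3] R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM, 21 (1974).

[4] A. E. Brockwell, *Parallel Markov chain Monte Carlo simulation by pre-fetching*, J. Comput. Graph. Statist., 15 (2006).

[5] T. K. Carne, *A transmutation formula for Markov chains*, Bull. Sci. Math., 109 (1985).

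[6] P. R. Conrad, A. D. Davis, Y. M. Marzouk, N. S. Pillai, and A. Smith, *Parallel local approximation MCMC for expensive models*, SIAM/ASA J. Uncertain. Quantif., 6 (2018); arXiv:1607.02788.

[7] P. R. Conrad, Y. M. Marzouk, N. S. Pillai, and A. Smith, *Accelerating asymptotically exact MCMC for computationally intensive models via local approximations*, J. Amer. Statist. Assoc., 111 (2016).

[8] D. Coppersmith, P. Tetali, and P. Winkler, *Collisions among random walks on a graph*, SIAM J. Discrete Math., 6 (1993).

[9] A. D. Davis, Y. Marzouk, A. Smith, and N. Pillai, *Rate-optimal refinement strategies for local approximation MCMC*, Stat. Comput., 32 (2022); arXiv:2006.00032.

[10] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan, *Spot-checkers*, J. Comput. System Sci., 60 (2000).

[11] A. Gnedin, *Sequential selection of an increasing subsequence from a random sample with geometrically distributed sample-size*, IMS Lecture Notes Monogr. Ser., 35 (2000).

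[12] S. Grazzi and G. Zanella, *Parallel computations for Metropolis Markov chains with Picard maps*, arXiv:2506.09762.

[13] N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, technical report, University of California, Santa Cruz, 1986.

[14] R. Pemantle and Y. Peres, *Non-universality for longest increasing subsequence of a random walk*, ALEA Lat. Am. J. Probab. Math. Stat., 14 (2017).

[15] F. Pozza and G. Zanella, *On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms*, arXiv:2410.23174.

[16] J. S. Rosenthal, *Parallel computing and Monte Carlo algorithms*, Far East J. Theor. Stat., 4 (2000).

[17] S. M. Samuels and J. M. Steele, *Optimal sequential selection of a monotone sequence from a random sample*, Ann. Probab., 9 (1981).

[18] E. Sparre Andersen, *On the fluctuations of sums of random variables II*, Math. Scand., 2 (1954).

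[19] N. Th. Varopoulos, *Long range estimates for Markov chains*, Bull. Sci. Math., 109 (1985).
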